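# Duality for the Non-Linear Widths of Variational Problems

Claude

*Autonomous unpublished manuscript*

A linear operator $A$ between Banach spaces couples a variational problem to its dual. Its non-linear (Alexandrov) widths $a_n(A)$ measure how accurately $Ax$ can be described by $n$ continuous parameters. This paper uses Lagrangian methods to compare these widths with those of the adjoint. For operators of rank $N$ between arbitrary Banach spaces, passing to the adjoint costs a factor $O(\log N)$ in the index and in the width. For operators of any rank, the two sequences have the same exponent of decay, provided that one exponent exceeds $1$ or that the entropy numbers of $A$ decay faster than every power of the logarithm. When one of the spaces is super-reflexive, $a_n(A)=O(n^{-\alpha})$ is equivalent to $a_n(A^*)=O(n^{-\alpha})$ for every bounded $A$. Finally, the minimax values in Rayleigh's principle bound the mod 2 energy barriers, on the unit ball, of all primal and dual functionals which are convex up to a Lipschitz function of $Ax$ or $A^*y^*$.

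## 1. INTRODUCTION

In the duality theories of Toland [20] and Auchmuty [3], a non-convex problem on a Banach space $X$ is joined to a problem on $Y^*$ by a term $\langle Ax,y^*\rangle$ in a Lagrangian. Auchmuty showed that corresponding non-degenerate critical points have equal Morse indices when the spaces have the same finite dimension and the coupling is non-singular. For Rayleigh's principle he found that the index counts eigenvalues.

Behind these results lies the fact that $A$ and $A^*$ have the same rank and the same singular values. At each level of accuracy, the two problems therefore have the same number of degrees of freedom. The question studied here is whether this remains true in Banach spaces, where there are no singular values.

If degrees of freedom are counted by linear subspaces, it is false (see Section 8). For non-convex problems it is natural to allow any continuous parameters. Let $a_n(A)$ be the infimum of the errors with which $Ax$, $\|x\|\le1$, can be recovered continuously from a point of an $n$-dimensional space that depends continuously on $x$. This is also the error made in reducing all the functionals $w(Ax)$, with $w$ of Lipschitz constant $1$, simultaneously to $n$ variables. These numbers are a version of the Alexandrov widths. For compact $A$ they are equivalent to the manifold widths of non-linear approximation theory [9, 10].

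The main result, Theorem 5.2, is that for every bounded operator between Banach spaces and all $n,j\ge1$,
$$a_{\ell n}(A^*)\le 48\,\ell\,a_n(A)+12\,e_j(A),\qquad \ell=\lceil 6+\log_2 j+4\log_2(n+1)\rceil, \tag{1.1}$$
and likewise with the two widths interchanged. Here $e_j(A)$ is the entropy number for coverings by $2^j$ sets, so the size of the covering enters $\ell$ only through its iterated logarithm. The entropy term may be omitted when $A$ has rank at most $j$.

If either space is super-reflexive, then $a_m(A^*)\le Ca_n(A)$ for $m\ge Cn\log\log(n+2)$, and polynomial upper bounds pass between $A$ and $A^*$ with no logarithmic loss (Theorem 6.1).

We know of no earlier duality theorem for non-linear widths. The general inequalities between $s$-numbers [16, 22, 23] give comparisons that lose a power of $n$. The closest work is of two kinds.

* Tudisco and Zhang [21] proved, in finite dimensions, that the Ljusternik–Schnirelmann values of a quotient of norms are self-dual. Zhang [24] developed the corresponding Morse theory. These values bound the widths only from below.
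* The analogous question for entropy numbers has a long history. Inequality (6.1) below is modelled on an inequality of Bourgain, Pajor, Szarek and Tomczak-Jaegermann [6]; see also [2]. The plan of iterating through many scales, at a cost logarithmic in the dimension, was suggested by E. Milman's theorem [15]. Those arguments count points, whereas continuous maps have to be constructed here.

Section 2 contains the definitions and Section 3 treats Rayleigh's principle. Section 4 shows that partial minimizers of a Lagrangian of type II can be chosen to depend on few parameters. This gives the duality theorems of Sections 5 and 6. Section 7 bounds the energy barriers of primal and dual problems in all Banach spaces, with the best constant. The last two sections give examples.

We do not know whether the logarithmic factors are necessary. Nor do we know whether the decay exponents agree for every operator when both are at most $1$.

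All spaces are real. Terms concerning Lagrangians are used as in [3], and dimension means covering dimension [12].

## 2. Couplings and Widths

Let $E,F$ be Banach spaces with closed unit balls $B_E,B_F$. A *coupling* is a bounded bilinear form $\beta:E\times F\to\mathbb R$. It defines seminorms
$$|x|=\sup_{y\in B_F}\beta(x,y),\qquad |y|_*=\sup_{x\in B_E}\beta(x,y).$$

An operator $A:X\to Y$ gives the coupling $\langle Ax,y^*\rangle$ on $X\times Y^*$, with seminorms $\|Ax\|$ and $\|A^*y^*\|$. It also gives the transposed coupling on $Y^*\times X$. A result proved for all couplings therefore applies to $A$ and $A^*$ in either order, without any reflexivity assumption.

A map $g$ from a metric space $S$ to a Banach space is said to *have $n$ parameters* if $g=\gamma\circ\pi$, where $\pi:S\to Q$ and $\gamma$ are continuous and $Q$ is metrizable with $\dim Q\le n$. For metrizable spaces, dimension is monotone on subspaces and subadditive on products [12, Chap. 4]. Hence the sum of maps with $m$ and $n$ parameters has $m+n$ parameters. Composition on either side with a continuous map does not increase the number of parameters.

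The *widths* of $\beta$ are
$$a_n=\inf_g\ \sup_{x\in B_E}|x-g(x)|,\qquad a_n^*=\inf_g\ \sup_{y\in B_F}|y-g(y)|_* , \tag{2.1}$$
where $g:B_E\to E$, respectively $g:B_F\to F$, has $n$ parameters. For the coupling on $X\times Y^*$ they are denoted by $a_n(A)$ and $a_n(A^*)$.

Let $e_j(A)$ be the infimum of the numbers $\eta$ such that $A(B_X)$ is covered by $2^j$ sets of diameter at most $\eta$. For a coupling, $e_j$ denotes the smaller of the two numbers defined in this way by $(B_E,|\cdot|)$ and $(B_F,|\cdot|_*)$.

The following standard selection principle will be used repeatedly.

**Lemma 2.1.** *Let $\pi:S\to Q$ be a continuous map of metrizable spaces, and let $C(s)$, $s\in S$, be convex subsets of a Banach space $Z$. Suppose that for each $s_0\in S$ there are a neighborhood $V$ of $\pi(s_0)$ and a point $z$ with $z\in C(s)$ whenever $\pi(s)\in V$. Then there is a continuous $\gamma:\pi(S)\to Z$ with $\gamma(\pi(s))\in C(s)$ for all $s$.*

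**Proof.** Take a locally finite partition of unity $(\theta_i)$ on $\pi(S)$ subordinate to such neighborhoods $V_i$, and put $\gamma=\sum\theta_iz_i$. ∎

**Lemma 2.2.** *Suppose $G:B_E\to F^*$ has $n$ parameters and $\|\beta(x,\cdot)-G(x)\|\le\rho$ on $B_E$. For each $R>2\rho$ there is a map $g:B_E\to B_E$ with $n$ parameters and $|x-g(x)|\le R$. In particular $a_n\le2\rho$.*

**Proof.** Write $G=\gamma\circ\pi$. If $\pi(x)$ is close to $\pi(x_0)$, then
$$|x-x_0|\le2\rho+\|G(x)-G(x_0)\|\le R.$$
Apply Lemma 2.1 with $C(x)=\{z\in B_E:|x-z|\le R\}$. ∎

*Remark.* Let $A$ be compact and let $K$ be the closure of $A(B_X)$. The manifold width $\delta_n(K)$ of [9] uses continuous maps $K\to\mathbb R^n\to Y$. As in [10],
$$\delta_{2n+1}(K)\le a_n(A)\le2\delta_n(K).$$
The second inequality follows from Lemma 2.2. For the first, Lemma 2.1 gives a continuous approximate right inverse $K\to B_X$ of $A$. The resulting image of $K$ in $Q$ is compact, so it embeds in $\mathbb R^{2n+1}$, and $A\gamma$ extends continuously from that image. Thus, for compact operators, the duality theorems below also hold for manifold widths, with other constants.

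## 3. Rayleigh's Principle and Its Dual

The genus of a compact symmetric set $S\not\ni0$ is the least $n$ for which there is an odd continuous map $S\to\mathbb R^n\setminus\{0\}$. The minimax values of Rayleigh's principle for $\beta$ are
$$\sigma_n=\sup\Big\{\min_{x\in S}|x| :\ S\subset B_E\setminus\{0\}\text{ compact, symmetric, of genus at least }n\Big\}, \tag{3.1}$$
with $\sup\emptyset=0$. Define $\sigma_n^*$ in the same way on $B_F$. In finite dimensions, the equality in the next statement is due to Tudisco and Zhang [21].

**Proposition 3.1.** *One has $\sigma_n=\sigma_n^*$ and $\sigma_{2n+2}\le\min(a_n,a_n^*)$.*

**Proof.** Let $S\subset B_E$ be compact and symmetric, with $|x|>t\ge0$ on $S$. Lemma 2.1 gives a continuous $v:S\to B_F$ with $\beta(x,v(x))>t$. Replacing $v(x)$ by $\frac12(v(x)-v(-x))$, we may take $v$ odd. Then the genus of $v(S)$ is at least that of $S$, and $|y|_*>t$ on $v(S)$. Hence $\sigma_n^*\ge\sigma_n$, and equality follows by symmetry.

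Now suppose also that $t>a_n$. Choose $g=\gamma\circ\pi$ with $n$ parameters and $|x-g(x)|\le t$. Then $\pi(x)\ne\pi(-x)$ on $S$. If $\iota$ embeds $\pi(S)$ in $\mathbb R^{2n+1}$, the map $\iota\pi(x)-\iota\pi(-x)$ is odd and has no zero. So $S$ has genus at most $2n+1$. This gives $\sigma_{2n+2}\le a_n$, and the same argument applies on $F$. ∎

The next lemma reduces the norm of the coupling to a polynomial multiple of $a_n^*$. Its determinant argument is that of Mityagin and Henkin [16].

**Lemma 3.2.** *There is a closed subspace $E_0\subset E$ of codimension at most $2n+1$ on which*
$$|x|\le16(n+1)^2a_n^*\,\|x\|. \tag{3.2}$$
*The restriction $\beta_0$ of $\beta$ to $E_0\times F$ obeys, for all $m\ge0$,*
$$a_n^*(\beta_0)\le a_n^*,\qquad a_{m+2n+1}\le3a_m(\beta_0). \tag{3.3}$$

**Proof.** Put $s=2n+2$. Let $\Delta_i$ be the supremum of the absolute values of the $i\times i$ determinants $\det(\beta(x_\mu,y_\nu))$, with $x_\mu\in B_E$ and $y_\nu\in B_F$. If $\Delta_s=0$, take $E_0=\{x:|x|=0\}$. Otherwise put $d=\Delta_s/\Delta_{s-1}$.

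Choose a system of order $s-1$ whose determinant has absolute value at least $\Delta_{s-1}/2$. Let $E_0$ be the common kernel of its functionals $\beta(\cdot,y_\nu)$. Bordering the determinant with $x\in B_{E_0}$ and $y\in B_F$ shows that $|x|\le2d$.

Next choose a system of order $s$ whose determinant has absolute value at least $\Delta_s/2$. The entries of the inverse matrix are bounded by $2/d$. Hence $\|x\|\le2s^2|x|/d$ on the span of its vectors $x_\mu$. The unit sphere of this span has genus $s$, so $d\le2s^2\sigma_s\le2s^2a_n^*$. This proves (3.2).

Restriction decreases $|\cdot|_*$, which gives the first part of (3.3). By the Bartle–Graves theorem [5, Chap. 1], the quotient map $\pi:E\to E/E_0$ has a continuous right inverse $\gamma$ with $\|\gamma(q)\|\le2\|q\|$. For $x\in B_E$ one then has $x-\gamma\pi x\in3B_{E_0}$. If $g_0$ is an approximation for $\beta_0$ with $m$ parameters, then
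$$\gamma\pi x+3g_0\big((x-\gamma\pi x)/3\big)$$
is an approximation for $\beta$ with $m+2n+1$ parameters and at most three times the error. ∎

## 4. Approximate Critical Points of Lagrangians

Let $\varphi:F\to\mathbb R$ be convex and bounded on bounded sets, and hence Lipschitz on bounded sets. Define
$$L(x,y)=\varphi(y)-\beta(x,y),\qquad x\in B_E,\ y\in F. \tag{4.1}$$
After a convex function of $x$ is added, this is the Lagrangian of type II for a difference of two convex functionals [3, Section 7]. The added function does not affect minimization in $y$, so it is omitted.

We want near-minimizers of $L(x,\cdot)$ that depend on few parameters. It would not do to apply an approximation from (2.1) to a minimizer, because $|\cdot|_*$ gives no control of $\varphi$. Instead, the approximation is used to decide when a minimizer for one $x$ will also serve for another.

**Lemma 4.1.** *Let $\varepsilon>a_n^*$ and $t>0$, and let $y:B_E\to F$ have $m$ parameters. There is a map $y':B_E\to F$ with $m+n$ parameters such that $\|y'(x)-y(x)\|\le t$ and*
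$$L(x,y'(x))\le\inf_{\|u-y(x)\|\le t}L(x,u)+4\varepsilon t\qquad\text{for all }x\in B_E. \tag{4.2}$$

**Proof.** Write $y=\gamma_1\circ\pi_1$. Choose $g=\gamma_2\circ\pi_2$ with $n$ parameters and $|v-g(v)|_*\le\varepsilon_0<\varepsilon$ on $B_F$. Put $\delta=(\varepsilon-\varepsilon_0)t$ and
$$D(x,v)=L(x,y(x)+tv)-\inf_{v'\in B_F}L(x,y(x)+tv'),\qquad v\in B_F.$$
Then $D$ is non-negative, convex in $v$ and continuous in $x$. By Lemma 2.1 there is a continuous $v:B_E\to B_F$ with $D(x,v(x))<\delta$. The map
$$\Pi(x)=\big(\pi_1(x),\pi_2(v(x))\big)$$
takes values in a space of dimension at most $m+n$.

Fix $x_0\in B_E$ and put $v_0=v(x_0)$. When $\Pi(x)$ is sufficiently close to $\Pi(x_0)$, the continuity of $\gamma_2$ and $\gamma_1$ gives
$$2t\,|v(x)-v_0|_*\le4t\varepsilon_0+\delta,\qquad \sup_{u\in B_F}\big|\varphi(y(x)+tu)-\varphi(y(x_0)+tu)\big|\le\delta/2.$$
For such $x$,
$$
\begin{aligned}
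D(x,v_0)-D(x,v(x))&\le D(x_0,v_0)-D(x_0,v(x))+\delta+t\,\beta\big(x_0-x,\,v_0-v(x)\big)\\
&\le 3\delta+4t\varepsilon_0 .
\end{aligned}
$$
Thus $D(x,v_0)\le4\delta+4t\varepsilon_0=4\varepsilon t$.

Apply Lemma 2.1 to $\Pi$ and the convex sets $\{u\in B_F:D(x,u)\le4\varepsilon t\}$. If $\gamma$ is the resulting selection, then $y'=y+t\,\gamma\circ\Pi$ factors through $\Pi$ and obeys (4.2). ∎

A point $y\in F$ is called *$(\rho,r)$-critical for $x$* if
$$L(x,y+v)\ge L(x,y)-\rho\|v\|-r\qquad\text{for all }v\in F. \tag{4.3}$$
For $\rho=r=0$ this says that $0\in\partial_2L(x,y)$. For $r=0$ it is the conclusion of Ekeland's principle [11].

**Lemma 4.2.** *Let $y$ be $(\rho,r)$-critical for $x$, and let $\mu$ be the infimum of $L(x,\cdot)$ on the closed ball of radius $t$ about $y$. If $y'$ lies in this ball and $L(x,y')\le\mu+r'$, then $y'$ is $(\rho+r/t,\,r')$-critical for $x$.*

**Proof.** For $u$ in the ball one has $L(x,u)\ge L(x,y')-r'$. Suppose that $s=\|u-y\|>t$. Convexity gives
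$$\mu\le(1-t/s)L(x,y)+(t/s)L(x,u).$$
Also $L(x,y)-\mu\le\rho t+r$ by (4.3). Hence
$$L(x,u)\ge\mu-\frac{s-t}{t}\big(L(x,y)-\mu\big)\ge L(x,y')-r'-(s-t)(\rho+r/t).$$
Since $s-t\le\|u-y'\|$, the result follows. ∎

**Theorem 4.3.** *Suppose that, for some $\eta\ge0$,*
$$\varphi(0)=0,\qquad \varphi(y)\ge|y|_*-\eta\|y\|-1\quad\text{on }F. \tag{4.4}$$
*Let $\varepsilon>a_n^*$, $\lambda>0$ and $k\ge0$. There is a map $y:B_E\to F$ with $kn$ parameters such that $y(x)$ is $\big(\eta+k\lambda,\,(4\varepsilon/\lambda)^k\big)$-critical for each $x\in B_E$.*

**Proof.** By (4.4), the point $0$ is $(\eta,1)$-critical for every $x$. Given a map whose values are $(\rho,r)$-critical, apply Lemmas 4.1 and 4.2 with $t=r/\lambda$. The new map has $n$ more parameters, and its values are $(\rho+\lambda,\,4\varepsilon r/\lambda)$-critical. The result follows by induction. ∎

When $\varphi$ is differentiable, (4.3) may be written
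$$\beta(x,v)-\varphi'(y)v\le\big[\varphi(y+v)-\varphi(y)-\varphi'(y)v\big]+\rho\|v\|+r. \tag{4.5}$$
So if $\varphi$ is smooth, the dual point $y$ nearly determines $\beta(x,\cdot)$.

## 5. Duality in General Banach Spaces

**Proposition 5.1.** *Suppose $\varphi$ is convex, of class $C^1$, and obeys (4.4) and*
$$\varphi(y+v)-\varphi(y)-\varphi'(y)v\le\Gamma\|v\|^2\qquad\text{for all }y,v\in F. \tag{5.1}$$
*Then, for all $k,n\ge0$,*
$$a_{kn}\le16k\,a_n^*+2\eta+4\sqrt{2^{-k}\Gamma}. \tag{5.2}$$

**Proof.** Use Theorem 4.3 with $\lambda=8\varepsilon$, so that $\rho=\eta+8k\varepsilon$ and $r=2^{-k}$. Divide (4.5) by $\|v\|$ and optimize over the length of $v$. This gives
$$\|\beta(x,\cdot)-\varphi'(y(x))\|\le\rho+2\sqrt{\Gamma r}.$$
The map $x\mapsto\varphi'(y(x))$ has $kn$ parameters. Apply Lemma 2.2 and let $\varepsilon$ decrease to $a_n^*$. ∎

**Theorem 5.2.** *Let $A:X\to Y$ be a bounded operator between Banach spaces. Let $n,j\ge1$, and let $\ell$ be an integer with $\ell\ge6+\log_2j+4\log_2(n+1)$. Then*
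$$a_{\ell n}(A)\le48\ell\,a_n(A^*)+12e_j(A),\qquad a_{\ell n}(A^*)\le48\ell\,a_n(A)+12e_j(A). \tag{5.3}$$
*If $A$ has rank at most $j$, the terms $12e_j(A)$ may be omitted.*

**Proof.** It suffices to prove $a_{\ell n}\le48\ell a_n^*+12e_j$ for an arbitrary coupling. Take $E_0$ and $\beta_0$ from Lemma 3.2. Then $\beta_0$ has norm at most $R=16(n+1)^2a_n^*$. Let $|\cdot|_0$ be its seminorm on $F$.

Fix $\eta>2e_j$. We claim that there are $x_1,\dots,x_{2^j}\in B_{E_0}$, not necessarily distinct, with
$$\max_i\beta(x_i,y)\ge|y|_0-\eta\|y\|\qquad\text{for all }y\in F. \tag{5.4}$$
One of $B_E,B_F$ is covered by $2^j$ sets of diameter at most some $\eta'<\eta/2$ in its seminorm.

* If it is $B_E$, choose a point of $B_{E_0}$ in each set that meets $B_{E_0}$. Then (5.4) is immediate.
* If it is $B_F$, choose $y_i$ in the $i$th set and $x_i\in B_{E_0}$ with $\beta(x_i,y_i)\ge|y_i|_0-(\eta-2\eta')$. For $y$ in the $i$th set one has $\beta(x_i,y)\ge|y|_0-\eta$. Homogeneity gives (5.4).

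Smooth the maximum in the usual way (cf. [17]). With $b=j\log2$, let
$$\varphi(y)=\frac1b\log\Big(2^{-j}\sum_i\exp\big(b\,\beta(x_i,y)\big)\Big).$$
This function is smooth and convex, $\varphi(0)=0$, and $\varphi(y)\ge\max_i\beta(x_i,y)-1$. So (4.4) holds for $\beta_0$. Its second derivative in the direction $v$ is $b$ times a variance of the numbers $\beta(x_i,v)$, and is at most $bR^2\|v\|^2$. Hence (5.1) holds with $\Gamma=jR^2/2$.

Put $k=\ell-3$. Then $2^{k-3}\ge j(n+1)^4$, so $4\sqrt{2^{-k}\Gamma}\le16a_n^*$. Since $\ell n\ge kn+2n+1$, (3.3) and (5.2) give
$$a_{\ell n}\le3a_{kn}(\beta_0)\le48(k+1)a_n^*+6\eta.$$
Let $\eta$ decrease to $2e_j$.

Suppose finally that the rank is at most $j$. Apply John's ellipsoid theorem to the quotient of $E_0$ by the kernel of $|\cdot|$. This gives linear maps $U,V$ into a Euclidean space with
$$\beta_0(x,y)=(Ux,Vy),\qquad \|U\|\le1,\qquad \|V\|\le\sqrt j\,R.$$
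The function $\varphi(y)=\frac14\|Vy\|^2$ obeys (4.4) with $\eta=0$, and (5.1) with $\Gamma=jR^2/4$. The same computation applies. ∎

**Corollary 1.** *If $A$ has rank $N\ge1$ and $\ell=\lceil6+5\log_2N\rceil$, then for all $n\ge1$*
$$a_{\ell n}(A)\le48\ell\,a_n(A^*),\qquad a_{\ell n}(A^*)\le48\ell\,a_n(A).$$

**Proof.** For $n<N$ take $j=N$. For $n\ge N$ all these widths vanish. ∎

Let $\alpha(A)=\sup\{\alpha\ge0:a_n(A)=O(n^{-\alpha})\}$.

**Corollary 2.** (i) *If $e_j(A)=O((\log j)^{-s})$ for every $s>0$, then $\alpha(A)=\alpha(A^*)$.*

(ii) *Let $\alpha>0$. Assume either that $\alpha>1$, or that $e_j(A)=O(j^{-c})$ for some $c>0$. If one of $a_n(A)$, $a_n(A^*)$ is $O(n^{-\alpha})$, then the other is $O(n^{-\alpha}(\log n)^{1+\alpha})$.*

*In particular, $\alpha(A)=\alpha(A^*)$ whenever one of these numbers exceeds $1$.*

**Proof.** Suppose that one sequence is $O(n^{-\alpha})$.

For (i), take $0<\delta<\alpha$ and $j=2^{\lceil n^\delta\rceil}$. Then $e_j(A)=O(n^{-\alpha})$, and one may take $\ell=O(n^\delta)$. By (5.3) and monotonicity, the other sequence is $O(n^{-(\alpha-\delta)/(1+\delta)})$. Let $\delta\to0$.

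For (ii), first assume $e_j(A)=O(j^{-c})$. Take $j=\lceil n^{\alpha/c}\rceil$ and $\ell=O(\log n)$ in (5.3).

When $\alpha>1$, this entropy condition is automatic. The Gelfand numbers $c_n$ and Hilbert numbers $h_n$ of any operator obey $c_n\le n(h_1\cdots h_n)^{1/n}$ [22]. The Hilbert numbers are dominated by the Bernstein numbers, which are defined by restricting (3.1) to unit spheres of subspaces. So $h_n\le\sigma_n=O(n^{-\alpha})$ by Proposition 3.1, and $c_n(A)=O(n^{1-\alpha})$. By Carl's inequality [7], a polynomial bound for the Gelfand numbers implies the same bound for the entropy numbers. Thus $e_j(A)=O(j^{1-\alpha})$. ∎

## 6. Super-Reflexive Spaces

Let $Z$ be super-reflexive, for example a Hilbert space or a closed subspace of $L^p$ with $1<p<\infty$. Then $Z^*$ is also super-reflexive. By Pisier's theorem [18], $Z$ has an equivalent norm whose modulus of smoothness is of power type $p$, for some $p\in(1,2]$. Scale this norm to dominate the original one and let $\Phi$ be its $p$th power. Then $\Phi$ is convex and $C^1$, and for some $K$,
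$$\Phi(0)=0,\qquad\Phi(z)\ge\|z\|-1,\qquad\Phi(z+h)-\Phi(z)-\Phi'(z)h\le K\|h\|^p.$$

No compactness is assumed in this section.

**Theorem 6.1.** *Suppose $X$ or $Y$ is super-reflexive. There are $C\ge1$ and $\theta\in(0,1)$, depending only on that space, such that every bounded $A:X\to Y$ obeys*
$$a_{m+n}(A)\le C\,a_m(A)^{1-\theta}a_n(A^*)^\theta\qquad\text{for all }m,n\ge0. \tag{6.1}$$
*The same inequality holds with $A$ and $A^*$ interchanged.*

**Proof.** Consider a coupling for which $E$ or $F$ is super-reflexive. Let $R>2a_m$, $\varepsilon>2a_n^*$ and $\lambda>0$. By Lemma 2.2 there is $g:B_E\to B_E$ with $m$ parameters and $|x-g(x)|\le R$.

Take $\Phi,p,K$ for $Z=F$ in Case I below and for $Z=E^*$ in Case II. Put $q=p/(p-1)$ and $\kappa=(K+4)(\varepsilon/\lambda)^{1/q}$. We shall show that
$$a_{m+n}\le2\lambda+2\kappa R. \tag{6.2}$$

**Case I.** *$F$ is super-reflexive.* Give $E$ the equivalent norm $\max(\|x\|/2,|x|/R)$, with unit ball $B'$. The seminorm $|\cdot|$ is unchanged. The new seminorm on $F$ is at most $\min(2|y|_*,R\|y\|)$. So Theorem 4.3 applies to the new coupling with $\varphi(y)=\Phi(Ry)$, $\eta=0$ and $k=1$.

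By (4.5), there is a map $y$ with $n$ parameters such that, for $x\in B'$ and $v\in F$,
$$\beta(x,v)-\varphi'(y(x))v\le KR^p\|v\|^p+\lambda\|v\|+4\varepsilon/\lambda.$$
Taking $R\|v\|=(\varepsilon/\lambda)^{1/p}$ gives
$$\|\beta(x,\cdot)-\varphi'(y(x))\|\le\lambda+\kappa R.$$
By Lemma 2.2, there are approximations $g'$ on $B'$ with $n$ parameters and error arbitrarily close to, or below, $2\lambda+2\kappa R$. For $x\in B_E$ one has $x-g(x)\in B'$. The maps $g(x)+g'(x-g(x))$ therefore prove (6.2).

**Case II.** *$E$ is super-reflexive.* Define $T:F\to E^*$ by $Ty=\beta(\cdot,y)$, so that $\|Ty\|=|y|_*$. Apply Theorem 4.3 with $\varphi=\Phi\circ T$, $\eta=0$ and $k=1$. The map $z(x)=\Phi'(Ty(x))$ takes values in $E^{**}=E$ and has $n$ parameters. By (4.5),
$$\beta(x-z(x),v)\le K\|Tv\|^p+\lambda\|v\|+4\varepsilon/\lambda.$$
Rescale $v$ so that $\|Tv\|=(\varepsilon/\lambda)^{1/p}$. One obtains
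$$\beta(x-z(x),v)\le\lambda\|v\|+\kappa\|Tv\|\qquad\text{for all }v\in F,$$
the case $Tv=0$ being trivial. Since $\kappa B_E$ is weakly compact, the minimax theorem gives
$$\min_{h\in\kappa B_E}|x-z(x)-h|=\sup_{v\in B_F}\big[\beta(x-z(x),v)-\kappa\|Tv\|\big]\le\lambda.$$
By Lemma 2.1 there is a continuous $h:B_E\to\kappa B_E$ with $|x-z(x)-h(x)|<2\lambda$. The map $z(x)+\kappa g(h(x)/\kappa)$ has $m+n$ parameters and error at most $2\lambda+\kappa R$. So (6.2) holds in this case too.

Now put $\theta=1/(q+1)$ and $\lambda=R^{1-\theta}\varepsilon^\theta$. Then $\kappa R=(K+4)\lambda$. Let $R$ decrease to $2a_m$ and $\varepsilon$ to $2a_n^*$. This gives (6.1) with $C=4K+20$. ∎

**Corollary.** *Suppose $X$ or $Y$ is super-reflexive. The following statements hold for every bounded $A$, and also with $A$ and $A^*$ interchanged. The constants depend only on the super-reflexive space and on the indicated exponent.*

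(i) *$a_m(A)\le C'a_n(A^*)$ whenever $n\ge1$ and $m\ge C'n\log\log(n+2)$.*

(ii) *For $\alpha,s>0$ and every $N\ge0$,*
$$\max_{0\le n\le N}(n+1)^\alpha a_n(A)\le C_\alpha\max_{0\le n\le N}(n+1)^\alpha a_n(A^*),\qquad\sum_{n=0}^Na_n(A)^s\le C_s\sum_{n=0}^Na_n(A^*)^s.$$

(iii) *If $a_n(A^*)\to0$, then $a_n(A)\to0$.*

**Proof.** Lemma 3.2 with $m=0$ gives $a_{2n+1}\le48(n+1)^2a_n^*$. This settles (i) when $a_n^*=0$. Otherwise put
$$b_k=a_{2n+1+kn}\big/\big(C^{1/\theta}a_n^*\big).$$
By (6.1), $b_{k+1}\le b_k^{1-\theta}$. Hence $b_k\le(48(n+1)^2)^{(1-\theta)^k}$, which is at most $2$ after $O(\log\log(n+2))$ steps. This proves (i), and (iii) follows.

For (ii), note that $a_{2n+1}\le a_{2n}\le Ca_n^{1-\theta}(a_n^*)^\theta$. If $M,M^*$ are the two maxima, this gives $M\le2^\alpha CM^{1-\theta}(M^*)^\theta$. If $S,S^*$ are the two sums, Hölder's inequality gives $S\le2C^sS^{1-\theta}(S^*)^\theta$. Both assertions follow. ∎

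## 7. Energy Barriers of the Primal and Dual Problems

Consider the functionals $f=f_1+f_2$ on $B_E$ for which
$$f_1:B_E\to(-\infty,\infty]\text{ is convex},\qquad f_2:B_E\to\mathbb R,\quad |f_2(x)-f_2(x')|\le|x-x'|. \tag{7.1}$$
The term $f_2$ need not be concave, so $f$ need not have an exact dual of Toland's kind (cf. [3, Section 9(c)]). Write $f^c=\{x\in B_E:f(x)\le c\}$.

In smooth Morse theory, an $n$-cycle in a sublevel set is filled in on passing a critical point of index $n+1$. The rise in level that this requires is meaningful without any smoothness. Such quantities are known to be bounded by widths [4, 14]. We shall bound them by the self-dual numbers $\sigma_{n+1}$.

Homology is singular homology with coefficients in $\mathbb Z_2$. The parity count in the next lemma is of the kind used for Hopf's coincidence theorem; see [1].

**Lemma 7.1.** *Let $M$ be a closed smooth manifold of dimension $n\ge1$, and let $g:M\to N\subset E$ be continuous. Let $\psi:M\times M\to\mathbb R^n$ be continuous with $\psi(b,a)=-\psi(a,b)$. Suppose that $N$ contains the segment $[g(a),g(b)]$ for all $(a,b)$ in an open neighborhood $U$ of $\psi^{-1}(0)$. Then $g_*[M]=0$ in $H_n(N)$.*

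**Proof.** Let $P$ be the compact manifold with boundary obtained from $M\times M$ by replacing the diagonal with its normal sphere bundle. Near the boundary it has coordinates $(a,r,\omega)$, where $b=a+r\omega$, $r\ge0$ and $\omega\in S^{n-1}$.

Interchange of the factors extends to a free smooth involution $\tau$ of $P$, which is antipodal on each boundary sphere. The projections $p_1,p_2:P\to M$ obey $p_2=p_1\tau$ and agree on $\partial P$. Each fibre $P_a=p_1^{-1}(a)$ is a compact $n$-manifold whose boundary is one such sphere.

The lift of $\psi$ is a section of a vector bundle over $P/\tau$. By transversality it can be approximated by a smooth $\tilde\psi$, with $\tilde\psi\tau=-\tilde\psi$, for which $0$ is a regular value on both $P$ and $\partial P$. If the approximation is close, $W=\tilde\psi^{-1}(0)$ lies over $U$. It is a compact $\tau$-invariant $n$-manifold with $\partial W=W\cap\partial P$.

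Form $\widehat W$ by identifying $w$ with $\tau w$ for $w\in\partial W$. Lift a triangulation of $W/\tau$ to $W$. The sum of the $n$-simplices is then a mod 2 cycle $[\widehat W]$. Its image in $W/\tau$ is zero, since every $n$-simplex is covered twice.

The homotopy
$$H_s=(1-s/2)\,gp_1+(s/2)\,gp_2,\qquad0\le s\le1,$$
maps $W$ into $N$ and descends to $\widehat W$. The map $H_1$ factors through $W/\tau$. Therefore
$$g_*(p_1)_*[\widehat W]=(H_0)_*[\widehat W]=(H_1)_*[\widehat W]=0.$$

It remains to show that $(p_1)_*[\widehat W]=[M]$. In any component of $M$, choose a regular value $a$ of $p_1|_W$ outside $p_1(\partial W)$. Its preimages are the zeros of $\tilde\psi$ on $P_a$, and these zeros are non-degenerate. On the sphere $\partial P_a$, the map $\tilde\psi$ is odd and has no zero. By Borsuk's theorem, the number of zeros in $P_a$ is odd. So $p_1$ has mod 2 degree one over every component of $M$. ∎

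**Theorem 7.2.** *Let $f$ obey (7.1), and let $n\ge1$, $c\in\mathbb R$ and $t>\sigma_{n+1}$. Then the map $H_n(f^c)\to H_n(f^{c+t})$ induced by inclusion is zero. The same statement holds on $B_F$, with $|\cdot|_*$ in place of $|\cdot|$ and with the same number $\sigma_{n+1}$.*

**Proof.** By Thom's theorem [19], every class in $H_n(f^c)$ equals $g_*[M]$ for some closed smooth $n$-manifold $M$ and continuous $g:M\to f^c$. The set
$$S=\big\{\tfrac12(g(a)-g(b)):\ a,b\in M,\ |g(a)-g(b)|\ge2t\big\}$$
is compact and symmetric, lies in $B_E$, and has $|x|\ge t$ at each of its points. By (3.1) its genus is at most $n$.

Extend an odd map $S\to\mathbb R^n\setminus\{0\}$ continuously to $E$, and let $\chi$ be the odd part of the extension. If $S$ is empty, take $\chi=0$. Put $\psi(a,b)=\chi(\frac12(g(a)-g(b)))$. All zeros of $\psi$ lie in the open set
$$U=\{(a,b):|g(a)-g(b)|<2t\}.$$
From (7.1), for $0\le s\le1$,
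$$f((1-s)x+sx')\le(1-s)f(x)+sf(x')+2s(1-s)|x-x'|.$$
Hence $[g(a),g(b)]\subset f^{c+t}$ for $(a,b)\in U$, and Lemma 7.1 applies. The statement on $B_F$ follows by symmetry and Proposition 3.1. ∎

## 8. Example I: Hilbert Spaces and Matrices

(a) Let $A$ be a compact operator between Hilbert spaces, with singular values $s_1\ge s_2\ge\cdots$. A symmetric compact set of genus at least $n$ meets each closed subspace of codimension $n-1$, so $\sigma_n=s_n$.

Suppose $s_{n+1}>0$, and let $V$ be the span of the first $n+1$ right singular vectors. Let $f_1$ be the indicator function of $\{x\in V:\|Ax\|\le s_{n+1}\}$, which is a subset of the unit ball. Put $f_2(x)=-\|Ax\|$. The sublevel set at $-s_{n+1}$ is an $n$-sphere, and it bounds at no negative level. Thus $\sigma_{n+1}$ in Theorem 7.2 cannot be replaced by any smaller multiple of itself.

(b) Let $A$ be the identity from $\ell_1^N$ to $\ell_2^N$. Its Kolmogorov widths, which measure approximation by linear subspaces, are $d_m(A)=(1-m/N)^{1/2}$. On the other hand, by [13],
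$$d_n(A^*)\le C\big(\log(2N)/n\big)^{1/2}.$$
Take $n=\lfloor N/(2\ell)\rfloor$, with $\ell$ as in Corollary 1 of Theorem 5.2. The linear analogue of that corollary then fails by a factor of order at least $N^{1/2}/(\log N)^2$. The non-linearity of the parameters is therefore essential.

## 9. Example II: Nonlinear Elliptic Problems

(a) Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $1<p<\infty$. Give $W_0^{1,p}(\Omega)$ the norm $\|\nabla u\|_p$, and let $A$ be its inclusion in $L^p(\Omega)$. Then $\sigma_n=\lambda_n^{-1/p}$, where $\lambda_n$ is the $n$th Ljusternik–Schnirelmann eigenvalue of the $p$-Laplacian. Consider
$$f(u)=\int_\Omega G(x,\nabla u)\,dx-\int_\Omega K(x,u)\,dx,$$
where $G$ and $K$ are Carathéodory functions. Assume that $G\ge0$ is convex in its second argument, that $K(x,0)=0$, and that
$$|K(x,s)-K(x,s')|\le h(x)|s-s'|,\qquad h\in L^{p'}(\Omega).$$
Restrict $f$ to the ball of radius $R$. After rescaling, Theorem 7.2 shows that for $n\ge1$ every mod 2 $n$-cycle in a sublevel set bounds once the level has risen by more than
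$$R\,\|h\|_{p'}\,\lambda_{n+1}^{-1/p}.$$
Neither differentiability of the integrands nor convexity of $K$ is required.

(b) Let $\Omega=(0,1)^2$, and let $A$ be the inclusion of $W_0^{1,1}(\Omega)$ in $L^2(\Omega)$. For $v\in L^2(\Omega)$, the Hahn–Banach theorem gives
$$\|A^*v\|=\min\{\|\xi\|_\infty:-\operatorname{div}\xi=v\}.$$
Neither $A$ nor $A^*$ is compact, so their Kolmogorov widths do not tend to zero.

By [8], the $k$th largest $L^2$-normalized Haar coefficient of $u$ is at most $C\|\nabla u\|_1/k$ in absolute value. For $\|\nabla u\|_1\le1$, replace each coefficient $c$ by $\operatorname{sgn}(c)(|c|-C/n)_+$. This continuous operation leaves at most $n$ terms and has $L^2$ error $O(n^{-1/2})$. The $n$-term Haar sums form a countable union of closed $n$-dimensional subspaces, and hence a space of dimension $n$. Thus $a_n(A)=O(n^{-1/2})$.

On the span of $n$ disjointly supported, rescaled copies of a bump function, one has $\|u\|_2\ge cn^{-1/2}\|\nabla u\|_1$. So $\sigma_n\ge cn^{-1/2}$. Proposition 3.1 and the corollary to Theorem 6.1 now give
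$$c'n^{-1/2}\le a_n(A^*)\le C'n^{-1/2},\qquad n\ge1.$$
That is, every load $v$ in the unit ball of $L^2(\Omega)$ can be replaced, continuously in $v$, by a load described by $n$ parameters, in such a way that the difference is balanced by a flux of uniform size $O(n^{-1/2})$. This order is optimal.
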